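# RANGE-EFFICIENT COUNTING OF DISTINCT ELEMENTS FOR ARITHMETIC PROGRESSIONS AND POLYTOPES OF FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating $F_0$, the number of distinct elements in a stream, to relative error $\epsilon$ calls for a sample of about $1/\epsilon^2$ elements. When a stream item is an arithmetic progression or a polytope, it may contain much of this sample, and the known streaming algorithms spend time about $1/\epsilon^2$ on it. We show that the square root of this time is enough. Our items are affine images of the integer points of a rational polytope of fixed dimension. They may be inserted and deleted, and the stream is fixed in advance. For constant failure probability, we estimate $F_0$ with (1) worst-case time $\tilde O(1/\epsilon)$ per item and (2) workspace and query time $\tilde O(1/\epsilon^2)$. Here $\tilde O$ hides a polynomial in the bit lengths of the items and parameters, and only this polynomial depends on the dimension. It follows that the volume of a union of $m$ rational polytopes in any fixed dimension can be approximated in time $\tilde O(m/\epsilon+1/\epsilon^2)$, whereas the method of Karp, Luby, and Madras takes order $m/\epsilon^2$. Our main tool is a deterministic procedure that writes any item, reduced modulo $q$, as a sum of $\tilde O(\sqrt q)$ points and Fourier characters, up to a negligible error. The square root is optimal among linear representations with near-linear storage and coefficients of bounded norm.

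**Key words.** data streams, range efficiency, distinct elements, union volume, lattice points, Fourier transform

**AMS subject classifications.** 68W20, 68W25, 68U05, 52B20

## 1. Introduction.

In many applications, an item of a data stream describes a large set, and the quantity of interest is the size of the union of these sets. Reductions between streaming problems produce intervals and arithmetic progressions [BYKS02, PT07]. A periodic schedule is a progression of time slots. A spatial object, or the region selected by a query with linear constraints, is a polytope. An algorithm for such streams is called *range-efficient* if it handles each set without going through its elements.

Pavan and Tirthapura [PT07] gave such an algorithm for intervals, and singled out the time per item as the measure that was not understood. Their algorithm makes two separate savings. First, a *range sampling* procedure counts the sampled points of an interval without inspecting the others. Second, the algorithm does not visit the sampled points either. It keeps whole intervals and merges those that overlap, so its time per item is far below the sample size $1/\epsilon^2$.

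The first saving has since been extended to very general sets [MVC21, PVBM21, BBCW26]. The second has not, and these extensions pay $1/\epsilon^2$ per item. The difficulty already appears for progressions. Range sampling applies to them, as observed in [PT07], but two overlapping progressions with different common differences do not merge into one. In fact, a total running time polynomial in the stream length and in $\log(n/\epsilon)$, for a universe of size $n$, would let us decide whether given residue classes cover the integers. That problem is coNP-complete [SM73].

For polytopes in $\mathbb R^d$, one might hope to reach the sample through a geometric data structure. Even if a sample of $K$ points were fixed beforehand, simplex range searching with near-linear storage would take time about $K^{1-1/d}$ per item [Mat93]. This is essentially optimal for worst-case points in the semigroup model [Cha89], so the gain disappears as $d$ grows.

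We show that time about $\sqrt K$ suffices, both for progressions and for polytopes of every fixed dimension.

DEFINITION 1. *A* range of dimension $r$ *is a pair $R=(P,\Phi)$. Here $P\subset\mathbb R^r$ is a bounded polytope given by inequalities with integer coefficients, and $\Phi$ is an affine function with integer coefficients that maps $P\cap\mathbb Z^r$ into $\{0,\dots,n-1\}$. The multiplicity of $x$ in $R$ is*
$$\mu_R(x)=|\{z\in P\cap\mathbb Z^r:\Phi(z)=x\}|.$$

Arithmetic progressions are ranges of dimension one. A sum of $r$ progressions is a range of dimension $r$. So is the set of grid points in a polytope in $\mathbb R^r$, once each point is encoded as an integer with $r$ digits.

### 1.1. Our results.

Fix $r$. The input is a stream $(R_1,c_1),\dots,(R_m,c_m)$ of ranges of dimension $r$ with integer weights, chosen independently of the algorithm's random bits. Put
$$f=\sum_i c_i\,\mu_{R_i},\qquad F_0=|\{x:f(x)\ne0\}|.$$
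Weight $1$ inserts a range and weight $-1$ deletes it. If only ranges that are present get deleted, then $F_0$ is the size of the union of the remaining ranges. We seek an $(\epsilon,\delta)$-estimator, that is, a value within $\epsilon F_0$ of $F_0$ except with probability at most $\delta\le1/3$.

Let $L$ be a known upper bound on the bit length of each item and on $\log n$, $\log m$, and $\log(1/\epsilon)$. The notation $\tilde O$ hides a factor polynomial in $L$, whose degree depends on $r$. Our algorithm (Theorem 4) has the following guarantees:

- the worst-case time per item is $\tilde O(\frac1\epsilon\log\frac1\delta)$;
- the workspace is $\tilde O(\frac1{\epsilon^2}\log\frac1\delta)$ bits;
- initialization and each query take time $\tilde O(\frac1{\epsilon^2}\log\frac1\delta)$.

The factor $1/\epsilon^2$ in the space is needed even for single elements, when $n\ge 1/\epsilon^2$ [Woo04]. To our knowledge, no earlier algorithm with this workspace has time per item $\tilde O(\epsilon^{-c})$ for a constant $c<2$ that is independent of the dimension. We know of none even for progressions with arbitrary differences. Our hidden factors are large, and the results concern the exponent of $\epsilon$.

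Two further results describe the role of space. With workspace and query time $\tilde O(\epsilon^{-O(r)})$, the time per item drops to $\tilde O(1)$ (Theorem 7). With near-linear storage, our subroutine cannot be substantially improved by other linear representations whose coefficients have bounded norm (Theorem 8). The latter is a statement about that model, and not a lower bound for all $F_0$ algorithms.

### 1.2. Applications.

**Volume of a union.** For fixed $d$, the volume of a union of $m$ rational polytopes in $\mathbb R^d$ can be approximated in time $\tilde O(m/\epsilon+1/\epsilon^2)$, in one pass and with deletions (Theorem 5). At $m=1/\epsilon^2$ this is $\tilde O(\epsilon^{-3})$. The algorithm of [KLM89] takes order $\epsilon^{-4}$ there. Testing a sample by batched simplex range searching [Mat93] takes about $\epsilon^{-4+4/(d+1)}$, which our bound improves for every $d\ge4$.

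**Sums over polytopes.** For fixed $d$, a $d$-dimensional array with $n$ integer entries can be stored in $\tilde O(n)$ bits so that its exact sum over any rational polytope is found in time $\tilde O(\sqrt n)$ (Theorem 6). Prefix sums and partition trees give about $n^{1-1/d}$.

### 1.3. Related work.

The closest work is that of Bhore, Bringmann, Chan, and Wang [BBCW26]. They estimate the volume of a union of convex bodies of fixed dimension under insertions and deletions, with space and update time $\tilde O(1/\epsilon^2)$. They list the sampled grid points of a body by integer programming and pass them to a sparse recovery structure. Our outer algorithm follows the same plan, with the sampling levels of [GT01, PT07]. What is new is that the recovery structure is updated without listing the points. Their result covers curved bodies, and ours does not.

For sets accessed only through size, sampling, and membership queries, $\Theta(m/\epsilon^2)$ queries are necessary and sufficient [KLM89, BLN+25]. Streaming algorithms in that model appear in [MVC21, NVG+24]. Axis-parallel boxes were studied in streams by Tirthapura and Woodruff [TW12]. For boxes of fixed dimension, Bringmann et al. [BLN+25] obtain offline time $\tilde O(m+1/\epsilon^2)$ by orthogonal range searching. That bound, like the one in [PT07] for intervals, is better than ours in its special case.

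Several ingredients are classical. Splitting a lattice sum between direct and Fourier space goes back to Ewald [Ewa21], and coding theorists routinely enumerate the smaller of a code and its dual. Lemma 4 is an uncertainty inequality, proved by a standard use of Parseval's identity; compare [DS89, TV06]. Smooth dyadic decompositions near a boundary are standard in harmonic analysis. Recovery by bit tests and residues modulo primes follows [CM05, GM07].

**Organization of this paper.** Section 2 outlines the method. Section 3 contains the main subroutine and its analysis. Section 4 builds the $F_0$ algorithm from it. Section 5 proves the remaining results.

## 2. A high level overview.

### 2.1. Sampling.

Assume that $n=2^\lambda$ with $\lambda\ge1$. Choose $a,b$ uniformly and independently from $\{0,\dots,n^2-1\}$. For $0\le\ell\le\lambda$, let
$$S_\ell=\{x\in\{0,\dots,n-1\}:(ax+b)\bmod n^2<n^2/2^\ell\}.$$
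These sets decrease with $\ell$. For each $\ell$, the events $x\in S_\ell$ have probability $2^{-\ell}$ and are pairwise independent [Die96]. It is therefore enough to find a level at which $S_\ell$ contains about $1/\epsilon^2$ points of the support of $f$, and to count those points.

### 2.2. Range efficiency.

We recover the sampled points from arrays of counters. An array has length $q=\tilde O(1/\epsilon^2)$, and a sampled element $x$ contributes to position $x\bmod q$. The condition $x\in S_\ell$ can be written with two linear inequalities and one extra integer variable. Hence the sampled part of a range is again a range, and the task is to add a range, reduced modulo $q$, to an array.

This may change all $q$ counters. We therefore keep each array as the sum of two parts. One part is stored directly, and the other is stored through its Fourier coefficients. We show that every range can be added by changing only $\tilde O(\sqrt q)$ stored numbers. The two parts are combined when a query arrives.

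## 3. Range update algorithm.

Write $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and let $\langle\theta\rangle$ be the distance from $\theta$ to the nearest integer. We identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. In this section $k$ is fixed, and constants may depend on it.

PROBLEM 1. *We are given a bounded rational polytope $P\subset\mathbb R^k$, an affine function $\varphi$ with integer coefficients, an integer $q\ge2$, and a rational $0<\eta<1$. Let*
$$g(y)=|\{z\in P\cap\mathbb Z^k:\varphi(z)\equiv y \pmod q\}|.$$
*List the nonzero entries of two vectors $\alpha,\beta\in\mathbb C^{q}$ such that*
$$\Big|g(y)-\alpha(y)-\sum_{\xi\in\mathbb Z_q}\beta(\xi)e(\xi y/q)\Big|\le\eta\quad\text{for all }y\in\mathbb Z_q. \tag{1}$$

Let $B$ be the bit length of the input, and let $\varphi_0(z)=\varphi(z)-\varphi(0)$. We solve Problem 1 in time $\sqrt q\,B^{O(1)}$, using two published results.

FACT 1 ([Bar94, DHKW06]). *In fixed dimension, the sum of a rational polynomial over the integer points of a bounded rational polytope can be computed exactly, in time polynomial in the input length and the degree. In particular, we can test whether the polytope contains an integer point.*

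FACT 2 ([LLL82]). *Given a norm whose square is a rational quadratic form, we can find in polynomial time a basis $v_1,\dots,v_k$ of $\mathbb Z^k$ such that every $z=\sum_i z_iv_i$ satisfies $|z_i|\,\|v_i\|\le2^{k(k-1)/4}\|z\|$ for all $i$.*

To obtain this form of Fact 2, recall that for a reduced basis, $\prod_i\|v_i\|$ is at most $2^{k(k-1)/4}$ times the determinant of the lattice. Then apply Cramer's rule and Hadamard's inequality.

### 3.1. Intuition.

Suppose that $g$ were the indicator of a subgroup $G$ of $\mathbb Z_q$. Then $g$ has $|G|$ nonzero entries and its Fourier transform has $q/|G|$. One of these numbers is at most $\sqrt q$.

A range is closed under addition only approximately, and its sharp boundary spoils this argument. For example, an interval of length about $q/2$ is dense in both domains. So we cut the polytope into smooth pieces, according to the order of magnitude of the distance to each facet. Every piece behaves enough like a subgroup to be sparse in one of the two domains. Different pieces may use different domains.

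### 3.2. Formal description.

We first reduce the number of inequalities. In fixed dimension, $P$ can be triangulated in polynomial time. It is then the disjoint union of the relative interiors of $B^{O(1)}$ rational simplices of various dimensions. The relative interior of a $j$-simplex is defined by $k-j$ equations and at most $j+1$ strict inequalities, all with integer coefficients. On integer points, an inequality $t>0$ can be replaced by $t\ge1$. We discard the parts without integer points and treat the others separately.

Thus we may work with a nonempty bounded polytope
$$P=\{z:t_1(z)\ge0,\dots,t_s(z)\ge0\},\qquad t_\nu(z)=a_\nu\cdot z+t_\nu(0),\qquad s\le2k+1,$$
with integer coefficients. Since $P$ is bounded, the vectors $a_\nu$ span $\mathbb R^k$. Choose $J=B^{O(1)}$, common to all parts, so that $|P\cap\mathbb Z^k|\le2^J$ and every $t_\nu$ is at most $2^J$ on $P$.

Let $D$ be a positive integer, to be chosen in section 3.3. Let $U_w$ be the probability mass function of the uniform distribution on $\{0,\dots,w-1\}$. For $t\in\mathbb Z$, let $\sigma_w(t)$ be the probability that the sum of $D$ independent samples from $U_w$ is at most $t$. Define
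$$\chi_j=\sigma_{2^j}-\sigma_{2^{j+1}}\quad(0\le j<J),\qquad \chi_J=\sigma_{2^J}.$$
Each tuple $(j_1,\dots,j_s)\in\{0,\dots,J\}^s$ gives a *piece*
$$\psi(z)=\prod_{\nu=1}^s\chi_{j_\nu}(t_\nu(z)),\qquad z\in\mathbb Z^k,$$
with *widths* $w_\nu=2^{j_\nu}$.

LEMMA 1. *The pieces are nonnegative, and their sum is the indicator of $P\cap\mathbb Z^k$. A piece vanishes outside the polytope*
$$Q=\{z\in P:t_\nu(z)\le2Dw_\nu\text{ for all }\nu\}.$$

*Proof.* The distribution $U_{2w}$ stochastically dominates $U_w$, so $\chi_j\ge0$. The sum of the $\chi_j$ is $\sigma_1$, which is the indicator of $t\ge0$. Multiplying over $\nu$ proves the first claim. For $j<J$ and $t\ge D2^{j+1}$, both terms of $\chi_j(t)$ equal $1$, so $\chi_j(t)=0$. For $j_\nu=J$, the bound on $t_\nu$ holds throughout $P$. ∎

Fix a piece $\psi$, and define a norm by
$$\|z\|^2=\sum_\nu(a_\nu\cdot z/w_\nu)^2.$$
Write $\Delta_vF(z)=F(z+v)-F(z)$. The next lemma says that $\psi$ is smooth along short vectors.

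LEMMA 2. *If $v\in\mathbb Z^k$ and $\|v\|\le1/(4s)$, then $|\Delta_v^D\psi(z)|\le2^{s-D}$ for all $z\in\mathbb Z^k$.*

*Proof.* The function $\sigma_w$ is the convolution of $\sigma_1$ with $D$ copies of $U_w$. For an integer $t$, the $\ell_1$ norm of $\Delta_tU_w$ is at most $2|t|/w$. For $0\le i\le D$, we apply one difference to each of $i$ copies and obtain $|\Delta_t^i\sigma_w|\le(2|t|/w)^i$. Hence $|\Delta_t^i\chi_j|\le2(2|t|/2^j)^i$.

Let $F_\nu$ be the $\nu$th factor of $\psi$. Since $|a_\nu\cdot v|\le w_\nu/(4s)$, we have $|\Delta_v^iF_\nu|\le2(2s)^{-i}$. The difference of a product of $s$ functions is a sum of $s$ products, in each of which one factor is differenced and some others are translated. Thus $\Delta_v^D\psi$ is a sum of $s^D$ products of translates of the functions $\Delta_v^{i_\nu}F_\nu$, with $\sum_\nu i_\nu=D$. Each product has absolute value at most $2^s(2s)^{-D}$. ∎

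Take a basis $v_1,\dots,v_k$ from Fact 2 for this norm, and put
$$N_i=\Big\lfloor\frac1{4s\|v_i\|}\Big\rfloor,\qquad u_i=\varphi_0(v_i).$$
Some of the $N_i$ may be zero. The *positions* and the *frequencies* of the piece are
$$Y=\{\varphi(z)\bmod q:z\in Q\cap\mathbb Z^k\},\qquad
\Xi=\{\xi\in\mathbb Z_q:N_i\langle\xi u_i/q\rangle\le\tfrac14\text{ for all }i\}.$$
Its contribution to $g$, and the Fourier transform of that contribution, are
$$g_\psi(y)=\sum_{z:\ \varphi(z)\equiv y}\psi(z),\qquad \hat g_\psi(\xi)=\sum_z\psi(z)\,e(-\xi\varphi(z)/q).$$
By Lemma 1, $g_\psi$ vanishes outside $Y$. Its transform almost vanishes outside $\Xi$.

LEMMA 3. *If $\xi\notin\Xi$, then $|\hat g_\psi(\xi)|\le(D+1)2^{J+s-D}$.*

*Proof.* For some $i$, the number $\theta=\langle\xi u_i/q\rangle$ satisfies $N_i\theta>1/4$. Let $h=\lceil1/(4\theta)\rceil$, so that $h\le N_i$. We have $h\theta\in[1/4,1/2]$. Indeed, if $\theta\ge1/4$ then $h=1$, and otherwise $1/4\le h\theta<1/4+\theta$.

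Put $v=hv_i$ and $\omega=e(\xi\varphi_0(v)/q)$. Then $\|v\|\le1/(4s)$ and $|\omega-1|\ge1$. Shifting the summation variable $D$ times gives
$$\sum_z\Delta_v^D\psi(z)\,e(-\xi\varphi(z)/q)=(\omega-1)^D\,\hat g_\psi(\xi).$$
The sum has at most $(D+1)2^J$ nonzero terms, and Lemma 2 bounds each of them. ∎

The two sets cannot both be large. This holds for every $\varphi$, injective or not.

LEMMA 4. $|Y|\,|\Xi|=O(D^kq)$.

*Proof.* Let $E$ consist of the vectors $\sum_iz_iv_i$ with integers $0\le z_i\le N_i/(2k)$. Let $G\subset\mathbb Z_q$ be the set of residues of $\varphi_0(E)$.

Any two points of $Q$ are at distance at most $2D\sqrt s$. By Fact 2, their $i$th coordinates in the basis differ by $O(D/\|v_i\|)$, which is $O(D(N_i+1))$. In $E$, that coordinate takes at least $(N_i+1)/(2k)$ consecutive values. So $O(D^k)$ integer translates of $E$ cover $Q\cap\mathbb Z^k$, and
$$|Y|=O(D^k|G|).$$

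If $\xi\in\Xi$ and $\gamma\in G$, then
$$\langle\xi\gamma/q\rangle\le\sum_i\frac{N_i}{2k}\langle\xi u_i/q\rangle\le\frac18,$$
so the real part of $e(\xi\gamma/q)$ is at least $1/\sqrt2$. Parseval's identity now gives
$$q|G|=\sum_{\xi\in\mathbb Z_q}\Big|\sum_{\gamma\in G}e(\xi\gamma/q)\Big|^2\ge\frac{|\Xi|\,|G|^2}2.$$
Hence $|\Xi|\le2q/|G|$. Multiply the two bounds. ∎

#### 3.2.1. Description of the algorithm.

PROCEDURE `Split`$(P,\varphi,q,\eta)$.

1. Set $\alpha=\beta=0$, stored as lists. Divide $P$ into parts as above.
2. For each piece $\psi$ of each part:
   - (a) List the elements of $Y$ and of $\Xi$ alternately, until one list is complete.
   - (b) If the list of $Y$ is complete, add $g_\psi(y)$ to $\alpha(y)$ for every $y\in Y$.
   - (c) Otherwise, for every $\xi\in\Xi$, compute $\hat g_\psi(\xi)$ to within $2^{J-D}$, divide it by $q$, and add the result to $\beta(\xi)$.
3. Round the real and imaginary parts of all entries to the nearest multiple of $2^{-\tau}$, where $\tau=\lceil\log_2(4q/\eta)\rceil$. Return $\alpha,\beta$.

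### 3.3. Correctness of Split.

The total number $\Pi$ of pieces is $B^{O(1)}$, and it does not depend on $D$. Choose $D=B^{O(1)}$ such that
$$\Pi\,(D+1)\,2^{J+2k+1-D}\le\eta/2.$$

THEOREM 1. *The output of* `Split` *satisfies* (1).

*Proof.* By Lemma 1, $g$ is the sum of the functions $g_\psi$. Step 2(b) represents $g_\psi$ exactly. For a piece handled in step 2(c), we use the inversion formula
$$g_\psi(y)=\frac1q\sum_\xi\hat g_\psi(\xi)e(\xi y/q).$$
The procedure changes each $\hat g_\psi(\xi)$ by at most $(D+1)2^{J+s-D}$. On $\Xi$ this holds by construction, and outside $\Xi$ it is Lemma 3. The same quantity therefore bounds the error in $g_\psi(y)$. All pieces together contribute an error of at most $\eta/2$. Rounding adds at most $(q+1)2^{-\tau}\le\eta/2$. ∎

### 3.4. Complexity of Split.

THEOREM 2. `Split` *is deterministic and runs in time $\sqrt q\,B^{O(1)}$.*

*Proof. Listing.* The set $Y$ meets an interval $[y_1,y_2]\subset[0,q-1]$ exactly when the system
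$$z\in Q,\qquad y_1\le\varphi(z)-q\kappa\le y_2$$
has an integer solution $(z,\kappa)$. The set $\Xi$ meets this interval exactly when there are integers $\xi\in[y_1,y_2]$ and $\kappa_i$ with
$$4N_i|\xi u_i-q\kappa_i|\le q\quad\text{for each }i\text{ with }N_i\ge1.$$
Both systems describe bounded polytopes in at most $k+1$ variables. By Fact 1 and binary search, we can find the next element of either set, or learn that there is none, in time $B^{O(1)}$. By Lemma 4, one list is complete after $O(D^{k/2}\sqrt q)$ steps.

*Values at positions.* The generating function of $\sigma_w$ is $w^{-D}(1-X^w)^D/(1-X)^{D+1}$. Therefore
$$\sigma_w(t)=w^{-D}\sum_{i=0}^D(-1)^i\binom Di\binom{t-iw+D}{D}\,\mathbf 1[t\ge iw].$$
Expanding the product shows that $\psi$ is a sum of at most $(2D+2)^s$ terms. Each term is a polynomial of degree at most $sD$ and bit length $B^{O(1)}$, multiplied by the indicator of a polytope inside $P$. To compute $g_\psi(y)$, add an integer variable $\kappa$ and the equation $\varphi(z)-q\kappa=y$, and apply Fact 1 to each term.

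*Values at frequencies.* Add an integer variable $\kappa$ with $0\le\xi\varphi(z)-q\kappa\le q-1$. Every $z$ has exactly one such $\kappa$. Put $\theta=\xi\varphi(z)/q-\kappa$, so that $\theta\in[0,1]$ and $e(-\xi\varphi(z)/q)=e(-\theta)$. By Taylor's theorem, $e(-\theta)$ is approximated on $[0,1]$ to within $2^{-D}$ by a polynomial of degree $O(D)$. Its real and imaginary parts can be taken rational, of bit length $D^{O(1)}$. Substitute this polynomial and apply Fact 1 as before. Since $\sum_z\psi(z)\le2^J$, the error is at most $2^{J-D}$.

Each value thus takes time $B^{O(1)}$, and there are $B^{O(1)}$ pieces. ∎

## 4. Algorithm for range-efficient $F_0$.

We may assume that $\epsilon\le1/2$. Put $K=\lceil60/\epsilon^2\rceil$ and $T=2\lambda+10$.

### 4.1. Algorithm description.

Choose $q_1,\dots,q_T$ uniformly and independently from the first $64\lambda K$ primes. For $0\le i<\lambda$, let $M_i$ be the set of elements whose $i$th binary digit is $1$. Let $M_\lambda$ be the whole universe. For $0\le\ell,i\le\lambda$ and $1\le j\le T$, define the counters
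$$C_{\ell,j,i}(y)=\sum_{x\in S_\ell\cap M_i,\ \ x\equiv y\ (\mathrm{mod}\ q_j)}f(x),\qquad y\in\mathbb Z_{q_j}.$$
We do not store these counters. For each triple $(\ell,j,i)$ we store two arrays, $\alpha_{\ell,j,i}$ and $\beta_{\ell,j,i}$.

For a range $(P,\Phi)$, let $P_{\ell,i}\subset\mathbb R^{r+2}$ consist of the points $(z,\kappa,\kappa')$ with $z\in P$ and
$$0\le a\Phi(z)+b-n^2\kappa\le n^2/2^\ell-1,\qquad 2^i\le\Phi(z)-2^{i+1}\kappa'\le2^{i+1}-1.$$
For $i=\lambda$, the second condition is replaced by $\kappa'=0$. An integer point $z\in P$ extends to exactly one integer point of $P_{\ell,i}$ if $\Phi(z)\in S_\ell\cap M_i$, and to none otherwise. We regard $\Phi$ as a function on $\mathbb R^{r+2}$ that ignores the last two coordinates. Figure 1 gives the algorithm.

---

**Initialization.** Choose $a,b,q_1,\dots,q_T$. Set all arrays to zero, and put $\eta=2^{-2L-2}$.

**On arrival of a range $(P,\Phi)$ with weight $c$.** For every $(\ell,j,i)$, compute $(\alpha,\beta)=$ `Split`$(P_{\ell,i},\Phi,q_j,\eta)$. Add $c\alpha$ to $\alpha_{\ell,j,i}$ and $c\beta$ to $\beta_{\ell,j,i}$.

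**On a query.**

1. For all $\ell,j,i,y$, evaluate $\alpha_{\ell,j,i}(y)+\sum_\xi\beta_{\ell,j,i}(\xi)e(\xi y/q_j)$ to within $1/8$. Take the nearest integer as $C_{\ell,j,i}(y)$.
2. For $\ell=\lambda,\lambda-1,\dots,0$:
   - (a) For every $(j,y)$, form the candidate $x=\sum_{i<\lambda}2^i\,\mathbf 1[C_{\ell,j,i}(y)\ne0]$.
   - (b) Let $A_\ell$ be the set of candidates $x$ such that $C_{\ell,j,\lambda}(x\bmod q_j)\ne0$ for more than half of the indices $j$.
   - (c) If $|A_\ell|\ge K$ or $\ell=0$, return $2^\ell|A_\ell|$.

FIG. 1. *Estimating $F_0$ with* `Split`.

---

### 4.2. Proof of correctness.

LEMMA 5. *Step* 1 *of a query always computes the counters exactly.*

*Proof.* In the call to `Split` for $(\ell,j,i)$, the vector $g$ is the contribution of the range to $C_{\ell,j,i}$ at weight one. By Theorem 1, the accumulated error is at most $\eta$ times the sum of the absolute weights. This is at most $\eta\,m2^L\le1/4$. Finally, $1/4+1/8<1/2$. ∎

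Let $Z$ be a subset of the universe. Call an index $j$ *clean* for $x$ if no element of $Z\setminus\{x\}$ is congruent to $x$ modulo $q_j$. We say that the primes *separate* $Z$ if, for every $x$ in the universe, more than half of the indices are clean. Let $Z_\ell=\{x\in S_\ell:f(x)\ne0\}$.

LEMMA 6. *A fixed set $Z$ with $|Z|\le8K$ is separated with probability at least $31/32$. If $Z$ is separated and $Z_\ell\subset Z$, then step* 2 *at level $\ell$ gives $A_\ell=Z_\ell$.*

*Proof.* A nonzero difference of two elements has at most $\lambda$ prime divisors. For fixed $x$, each index therefore fails to be clean with probability at most $1/8$, independently of the others. At least half of them fail with probability at most $2^T8^{-T/2}=1/(32n)$. A union bound over $x$ proves the first claim.

Suppose that $Z_\ell\subset Z$ and that $j$ is clean for $x$. Then $C_{\ell,j,i}(x\bmod q_j)$ equals $f(x)$ if $x\in S_\ell\cap M_i$, and equals zero otherwise. So every element of $Z_\ell$ is a candidate, and a candidate passes step 2(b) exactly when it lies in $Z_\ell$. ∎

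THEOREM 3. *A query returns a value within $\epsilon F_0$ of $F_0$ with probability at least $5/6$.*

*Proof.* The variable $X_\ell=|Z_\ell|$ has mean $m_\ell=F_0/2^\ell$. By pairwise independence, its variance is at most $m_\ell$. Let $\ell_0$ be the least level with $m_\ell<4K$, and let $\ell_1$ be the least level with $m_\ell<K/2$. Both exist because $m_\lambda\le1$, and $\ell_0\le\ell_1\le\ell_0+3$. Consider the following events:

1. $|X_\ell-m_\ell|\le\epsilon m_\ell$ for all $\ell_0\le\ell<\ell_1$;
2. $X_{\ell_1}<K$;
3. $X_{\ell_0}\le8K$;
4. the primes separate $Z_{\ell_0}$.

By Chebyshev's inequality, the first three fail with probabilities at most $6/(\epsilon^2K)$, $2/K$, and $1/(4K)$. Since $K\ge240$, these sum to less than $0.11$. The primes are independent of $a$ and $b$. Hence, given the third event, the fourth fails with probability at most $1/32$. All four hold with probability at least $5/6$.

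Assume that they hold. The sets $Z_\ell$ are nested, so Lemma 6 gives $|A_\ell|=X_\ell$ at every level $\ell\ge\ell_0$ that is examined. No level $\ell\ge\ell_1$ reaches the threshold $K$.

If $\ell_0>0$, then $m_{\ell_0}\ge2K$. So $\ell_0<\ell_1$ and $X_{\ell_0}\ge(1-\epsilon)2K\ge K$. The algorithm therefore stops at a level covered by the first event. If $\ell_0=0$, it stops either at such a level or at level $0$, where the answer is exact. ∎

### 4.3. Time and space complexity.

THEOREM 4. *Fix $r$. For a stream of weighted ranges of dimension $r$ that is fixed in advance, an $(\epsilon,\delta)$-estimator for $F_0$ can be maintained in $\tilde O(\epsilon^{-2}\log\frac1\delta)$ bits with worst-case time $\tilde O(\epsilon^{-1}\log\frac1\delta)$ per item. Initialization and each query take time $\tilde O(\epsilon^{-2}\log\frac1\delta)$.*

*Proof.* Every $q_j$ is $O(\lambda K\log(\lambda K))=\tilde O(\epsilon^{-2})$, and the primes can be found by a sieve. There are $T(\lambda+1)^2$ pairs of arrays. Their entries are fixed-point numbers of $L^{O(1)}$ bits.

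An item causes one call to `Split` for each pair, in dimension $r+2$ and with input length $L^{O(1)}$. By Theorem 2, each call takes time $\tilde O(1/\epsilon)$. Step 1 of a query uses one fast Fourier transform for each pair, at a precision of $L^{O(1)}$ bits. Step 2 sorts and tests $\tilde O(\epsilon^{-2})$ candidates.

Finally, run $O(\log\frac1\delta)$ independent copies and return the median. Theorem 3 and a Chernoff bound give the required confidence. ∎

## 5. Applications and extensions.

### 5.1. Volume of a union.

THEOREM 5. *Fix $d$. Consider a stream, fixed in advance, of insertions and deletions of bounded rational polytopes in $\mathbb R^d$. Each polytope is given by inequalities in at most $L$ bits, and only polytopes that are present are deleted. An $(\epsilon,\delta)$-estimator for the volume of their union can be maintained within the bounds of Theorem* 4. *In particular, for constant $\delta$, the total time for $m$ polytopes and one query is $\tilde O(m/\epsilon+1/\epsilon^2)$.*

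*Proof.* Ignore the polytopes with empty interior. The coordinates of the vertices are quotients of determinants with $O(L)$ bits. So there is an integer $C=C(d)$ such that each remaining polytope lies in $[-2^{CL},2^{CL}]^d$ and has volume at least $2^{-CL}$.

Let $V$ be the union, and divide space into half-open grid cells of side $1/M$. A cell that meets no facet hyperplane lies entirely inside or entirely outside $V$. There are at most $mL$ such hyperplanes, and each meets $O((2^{CL}M)^{d-1})$ cells of the bounding cube. Hence
$$\big|\operatorname{vol}(V)-M^{-d}|MV\cap\mathbb Z^d|\big|=O(mL\,2^{C(d-1)L}/M).$$
For a suitable integer $M=2^{O(L)}$, this is at most $(\epsilon/3)2^{-CL}$. So the relative error is at most $\epsilon/3$, unless $V$ is empty, in which case both terms are zero.

Put $H=2^{CL}M$ and $\Phi(z)=\sum_{i=1}^d(z_i+H)(2H+1)^{i-1}$. This map is injective on the integer points of $[-H,H]^d$. Apply Theorem 4 with accuracy $\epsilon/3$ to the ranges $(MP,\Phi)$, and multiply the answer by $M^{-d}$. ∎

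Theorems 4 and 5 also hold for distributed streams. Parties that share $a,b,q_1,\dots,q_T$ send their arrays to a referee. The sum of these arrays is exactly the state for the combined stream.

### 5.2. Sums over polytopes.

THEOREM 6. *Fix $d$, and let $n=M^d$ with $M\ge2$. An array of $L$-bit integers indexed by $\{0,\dots,M-1\}^d$ can be preprocessed deterministically in time and space $\tilde O(n)$. Its exact sum over any rational polytope of bit length at most $L$ can then be found in time $\tilde O(\sqrt n)$.*

*Proof.* Number the entries by $\varphi(z)=\sum_{i=1}^dz_iM^{i-1}$, and call the resulting vector $A$. Store $A$ and the values $A'(\xi)=\sum_yA(y)e(\xi y/n)$. Given a polytope, intersect it with $[0,M-1]^d$ and run `Split` with $q=n$ and $\eta=2^{-L}/(8n)$. By (1),
$$\sum_y\alpha(y)A(y)+\sum_\xi\beta(\xi)A'(\xi)$$
is within $1/8$ of the required integer. It has $\tilde O(\sqrt n)$ nonzero terms. Keeping $L^{O(1)}$ bits of each $A'(\xi)$ changes it by at most another $1/8$, so rounding gives the answer. ∎

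### 5.3. Trading space for time.

The dependence of the update time on $\epsilon$ can be made polylogarithmic if a larger polynomial workspace is allowed.

THEOREM 7. *In the setting of Theorem* 4, *for constant $\delta$, the worst-case time per item can be made $\tilde O(1)$. The workspace, initialization time, and query time are then $\tilde O(\epsilon^{-2r-8})$.*

*Proof.* We change only the representation of the vector $g$ of Problem 1, where now $q$ is prime and $k=r+2$. Let $\hat g(\xi)=\sum_yg(y)e(-\xi y/q)$. Barvinok's algorithm [Bar94, BP99] writes $\sum_{z\in P\cap\mathbb Z^k}X^z$, in polynomial time, as a sum of terms
$$\pm X^{v}\Big/\prod_i(1-X^{b_i}).$$
Here $v$ is an integer vector, and the $b_i$ are at most $k$ nonzero integer vectors. Choose an integer vector $\gamma$ orthogonal to none of the $b_i$ that occur. One exists among polynomially many vectors $(1,t,\dots,t^{k-1})$.

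For $\xi\ne0$, put $\omega=e(-\xi/q)$. Substitute $X^z=\omega^{\varphi_0(z)}\exp(\zeta\,\gamma\cdot z)$ and multiply by $\omega^{\varphi(0)}$. Then $\hat g(\xi)$ is the constant term of the Laurent series in $\zeta$.

A factor with $\varphi_0(b_i)\equiv0\pmod q$ has a simple pole and rational Laurent coefficients. For any other factor, put $\rho_i=1/(1-\omega^{\varphi_0(b_i)})$. That factor equals
$$\frac{\rho_i}{1-(\rho_i-1)(\exp(\zeta\,\gamma\cdot b_i)-1)}.$$
Its coefficient of $\zeta^j$ is a rational polynomial in $\rho_i$ of degree at most $j+1$. If a term has $p$ poles, only orders up to $p$ of the product of its other factors matter. There are at most $k-p$ such factors, so the constant term has total degree at most $k$ in the $\rho_i$.

Thus, for $\xi\ne0$, we obtain $\hat g(\xi)$ as a combination of polynomially many of the functions
$$\omega^y\Big/\prod_{i=1}^{k'}(1-\omega^{u_i}),\qquad 0\le k'\le k,\quad y\in\mathbb Z_q,\quad u_i\in\mathbb Z_q\setminus\{0\}.$$
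The coefficients are rational, do not depend on $\xi$, and are computed in polynomial time.

Keep one accumulator for each of these $O(q^{k+1})$ functions, and one for $\hat g(0)=|P\cap\mathbb Z^k|$. Each function has absolute value at most $q^k$, so $L^{O(1)}$ bits of precision suffice for Lemma 5. A query evaluates every function at every $\xi$ and inverts the transform. This takes time $\tilde O(q^{k+2})=\tilde O(\epsilon^{-2r-8})$. ∎

### 5.4. A limit on linear representations.

One might try to improve `Split` by using more, or different, vectors than points and characters. Fix unit vectors $p_1,\dots,p_W\in\mathbb C^q$. Say that $g$ has a *$(t,\Gamma)$-representation* if some $c\in\mathbb C^W$ with at most $t$ nonzero entries satisfies
$$\Big\|g-\sum_ic_ip_i\Big\|_2\le\tfrac12\|g\|_2,\qquad\|c\|_2\le\Gamma\|g\|_2.$$
With $\eta\le1/(10q)$, `Split` achieves $W=2q$, $\Gamma=2$, and $t=\sqrt q\,B^{O(1)}$. Indeed, up to its small error, it divides $g$ into two nonnegative vectors and expands each in an orthonormal basis.

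THEOREM 8. *Let $q$ be a sufficiently large prime. For any unit vectors $p_1,\dots,p_W$, there is an instance of Problem* 1, *with $P$ a cube in $\mathbb R^5$ and with $P$ and $\varphi$ of bit length $O(\log q)$, such that every $(t,\Gamma)$-representation of $g$ has*
$$t=\Omega\big(q^{3/2}/(W\Gamma^4)\big).$$

*Proof.* Let $h=\lfloor q^{1/10}\rfloor$ and $P=[1,h]^5$. The cube has $N=h^5=\Theta(\sqrt q)$ integer points, and $N^2\le q$. Choose the six coefficients of $\varphi$ uniformly and independently from $\mathbb Z_q$. With probability at least $1/2$, the map $\varphi$ is injective modulo $q$ on these points.

We first show that only $O(N^3)$ ordered quadruples of the points are affinely dependent. Subtracting the first point from the others gives a $3\times5$ matrix of rank at most two, with entries in $[-h,h]$.

If the rank is two, the columns span the plane orthogonal to some primitive $u\in\mathbb Z^3$. The integer points of this plane form a lattice of determinant $\|u\|_2$. Those in $[-h,h]^3$ are not collinear, and triangulating their convex hull shows that there are $O(h^2/\|u\|_2)$ of them. If the rank is one, the columns lie among $O(h/\|u\|_2)$ multiples of a primitive $u\in[-h,h]^3$. The sum of $\|u\|_2^{-5}$ over nonzero $u\in\mathbb Z^3$ converges. So there are $O(h^{10})=O(N^2)$ such matrices, as required.

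Let $p$ be a unit vector. Subtract its mean from its entries, and call the result $p'$, so that $\|p'\|_2\le1$. Likewise put $g'=g-N/q$. The inner product $(g',p)$ has the same absolute value as $\sum_zp'(\varphi(z))$. We expand the fourth moment of this sum over quadruples of points.

- An affinely independent quadruple stays independent modulo $q$, because its minors have absolute value at most $6h^3<q$. Its four images are independent and uniform, so it contributes zero.
- Four equal points contribute at most $1/q$.
- Exactly three equal points contribute zero, by pairwise independence.
- Any other quadruple splits into two pairs of distinct points. By the Cauchy–Schwarz inequality and pairwise independence, it contributes at most $1/q^2$ in absolute value.

Therefore
$$E|(g',p)|^4=O(N/q+N^3/q^2)=O(q^{-1/2}).$$
By Markov's inequality, some injective $\varphi$ satisfies $\sum_i|(g',p_i)|^4=O(Wq^{-1/2})$.

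For this $\varphi$ we have $\|g'\|_2\le\|g\|_2=\sqrt N$ and $(g',g)=N-N^2/q\ge N-1$. Given a $(t,\Gamma)$-representation, Hölder's inequality yields
$$\frac N2-1\le\sum_i|c_i|\,|(g',p_i)|\le\Gamma\sqrt N\;t^{1/4}\Big(\sum_i|(g',p_i)|^4\Big)^{1/4}.$$
Taking fourth powers and using $N^2=\Theta(q)$ proves the bound. ∎

Whether every $F_0$ algorithm with workspace $\tilde O(1/\epsilon^2)$ needs time close to $1/\epsilon$ per range remains open.
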